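# Restricted mean job tenures when employees compete for vacancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damages in a promotion case depend on how long a plaintiff would have held each rank under fair treatment. Pan and Gastwirth (2013a) estimated these restricted mean tenures from Cox models for promotion and retirement, and proved asymptotic normality for independent, identically distributed employees. Employees who compete for the same posts are not independent, and restoring the chances of one group changes the chances of everyone else. We extend their theorem to a model in which promotions may also fill scheduled vacancies or the posts of retiring superiors, and in which retirement may depend on rank. The target is the exact expected tenure in a workforce of size $n$. We assume bounded external covariates, continuous cumulative baseline hazards, nonsingular information, and risk sets that remain a fixed fraction of the workforce. A recursive estimator is then $\sqrt n$-consistent. If its asymptotic variance is bounded away from zero, it is asymptotically efficient, and its studentized distribution is within $O(n^{-\gamma})$ of the normal for every $\gamma<1/2$. Without vacancies, the same bound applies to the original estimator.

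## 1. Introduction

A court that finds discrimination in promotions must decide what each plaintiff lost. In *Alexander v. Milwaukee* (474 F.3d 437, 7th Cir. 2007), 146 police lieutenants were eligible for promotion during the relevant period and 41 became captains. Because candidates outnumbered posts, the appellate court required the awards to reflect each plaintiff's lost chance of promotion.

Pan and Gastwirth (2013a) expressed this loss through the expected times spent as a lieutenant, as a captain and in retirement; see also Pan and Gastwirth (2013b). They fitted Cox models to promotion and retirement, and evaluated them with the plaintiff's group indicator set to zero. Their theorems give consistency and asymptotic normality when employees are independent and identically distributed and the two processes are conditionally independent.

Competition for posts causes two difficulties. First, the records are dependent: one officer's promotion excludes the others, and one officer's retirement may bring about another's promotion. Second, the baseline promotion hazard is no longer a fixed parameter. It depends on the strength of the candidate pool, so it changes when discrimination is removed. Holding it fixed can distribute more promotions than there were posts.

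Earlier work covers parts of this problem. Andersen and Gill (1982) allow dependent subjects, but assume a nonrandom baseline intensity, no simultaneous events and convergence of the risk-set averages. Andersen, Hansen and Keiding (1991) treat Cox models for independent Markov processes. Recent work on restricted means in multistate models concerns independent subjects or clusters [Fang et al. (2026); Mukhin et al. (2026)]. Gu (1992) gives an Edgeworth expansion for Cox regression with independent subjects.

Promotion through vacancies was studied by White (1970). For a closed pool with constant weights, our selection rule is the successive sampling of Rosén (1972). Deterministic approximations to interacting jump processes go back to Kurtz (1970), and Allmeier and Gast (2022) obtain $O(1/n)$ accuracy for individual objects in heterogeneous systems with known rates. Munro, Kuang and Wager (2025) estimate treatment effects when units interact through a market price. We know of no inference theory for restricted mean tenures under competition for vacancies.

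This paper supplies one, for bounded external covariates and risk sets of order $n$. We show that a deterministic equation gives every employee's state probabilities to order $1/n$. We then solve that equation at the estimated parameters. Under nondegeneracy conditions, the resulting estimator is efficient and obeys a Berry–Esseen bound with any exponent below $1/2$. The general martingale bound of Haeusler (1988) would give only exponents below $1/4$ here. We obtain the better rate by combining the smoothing method of Bolthausen (1982) with a variance-sensitive bound on the risk sets.

Section 2 describes the model and the estimator. Section 3 states the theorems. Section 4 illustrates the effect of competition, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Proposed estimators

There are $n$ employees, followed over the calendar interval $[0,\tau]$. States 1, 2 and 3 are lieutenant, captain and retired. The right-continuous vector $Y_i(t)=(Y_{i1}(t),Y_{i2}(t),Y_{i3}(t))'$ indicates the state of employee $i$.

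A *design* consists of the following nonrandom, measurable quantities:

- an initial state, 1 or 2, for each employee;
- indicators $I_i^P(t)$ and $I_i^R(t)$ of eligibility for promotion and retirement;
- promotion covariates $X_i(t)$, and retirement covariates $Z_{ik}(t)$ for ranks $k=1,2$;
- an indicator $I_i^V(t)$ that the post is refilled if employee $i$ retires as a captain at $t$;
- the number $V(t)$ of scheduled vacancies in $(0,t]$.

Quantities that are random but external are handled by conditioning on them. The eligibility indicators encode delayed entry and censoring. A future lieutenant is carried in state 1 with both indicators zero, and a censored employee leaves the competition. Put $v=V/n$ and
$$
w_i(t)=I_i^P(t)e^{\beta'X_i(t)},\qquad r_{ik}(t)=I_i^R(t)e^{\theta'Z_{ik}(t)}.
$$

Given the past of the whole workforce, transitions occur in three ways.

1. *Open promotion.* Lieutenant $i$ is promoted with hazard $w_i\,d\Lambda^P$.
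2. *Retirement.* Employee $i$ in rank $k$ retires with hazard $r_{ik}\,d\Lambda^R$.
3. *Promotion to a vacancy.* A vacancy arises at each scheduled date, and whenever a captain with $I_i^V(t)=1$ retires. It is filled at once, employee $j$ being chosen with probability proportional to $w_j(t)Y_{j1}(t-)$. It lapses if there is no candidate.

Vacancies scheduled for the same date are processed one at a time, here and in all formulas below. The parameters $\beta,\theta,\Lambda^P,\Lambda^R$ are unknown, and $\Lambda^P=0$ is allowed. We observe all transitions and know which promotions were open.

Fair treatment is described by a second known design with the same parameters, marked by a tilde. For example, one may set the group indicator to zero for one plaintiff or for the entire class. The target is
$$
\mu=\sum_{i=1}^n\int_0^\tau a_i(t)'E\tilde Y_i(t)\,dt, \tag{1}
$$
where the measurable functions $a_i(t)\in\mathbb R^3$ are given. Taking $a_j=(0,1,0)'$ and all other $a_i=0$ gives the mean tenure $E(T^{\rm cap})$ of plaintiff $j$ as a captain. The other tenures, expected earnings and class averages are also of this form.

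Define
$$
S_P=\frac1n\sum_iw_iY_{i1},\qquad
S_R=\frac1n\sum_i\sum_{k\le2}r_{ik}Y_{ik},\qquad
S_V=\frac1n\sum_iI_i^Vr_{i2}Y_{i2}.
$$
In these averages and in all integrands, state variables are evaluated at $t-$. Let $s_P,s_R,s_V$ be the same averages with $Y_i$ replaced by the solution $p_i$ of the *mean equation*
$$
\begin{aligned}
dp_{i1}&=-p_{i1}w_i\,d\Gamma-p_{i1}r_{i1}\,d\Lambda^R,\\
dp_{i2}&=p_{i1}w_i\,d\Gamma-p_{i2}r_{i2}\,d\Lambda^R,\\
dp_{i3}&=(p_{i1}r_{i1}+p_{i2}r_{i2})\,d\Lambda^R,\\
d\Gamma&=d\Lambda^P+\frac{dv+s_V\,d\Lambda^R}{s_P},\qquad p_i(0)=Y_i(0).
\end{aligned} \tag{2}
$$
Thus $\Gamma$ is the effective baseline hazard of promotion. Let $\tilde p$ solve (2) for the fair design, and let $\bar\mu$ be (1) with $\tilde p_i$ in place of $E\tilde Y_i$.

Estimate $\beta$ by maximizing the Cox partial likelihood of all promotions, and $\theta$ by maximizing that of all retirements. Let $\hat A^P$ and $\hat A^R$ be the observed information matrices divided by $n$. Let $N^P$ count the *open* promotions and $N^R$ the retirements. For given $\vartheta=(\beta,\theta)$, the Breslow estimators are
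$$
d\hat\Lambda^\alpha(t;\vartheta)=\frac{dN^\alpha(t)}{nS_\alpha(t;\vartheta)},\qquad \alpha=P,R.
$$
Substituting them into (2) for the fair design gives a finite forward recursion, with solution $\hat p(t;\vartheta)$. Our estimator is
$$
\hat\mu=\hat\mu(\hat\vartheta),\qquad
\hat\mu(\vartheta)=\sum_i\int_0^\tau a_i(t)'\hat p_i(t;\vartheta)\,dt.
$$
At each scheduled vacancy, the recursion distributes exactly one promotion among the candidates.

The variance estimator is
$$
\hat\sigma^2=\nabla_\beta\hat\mu'(\hat A^P)^{-1}\nabla_\beta\hat\mu
+\nabla_\theta\hat\mu'(\hat A^R)^{-1}\nabla_\theta\hat\mu
+n\sum_{\alpha=P,R}\sum_u\Big\{\frac{\partial\hat\mu}{\partial\log\Delta\hat\Lambda^\alpha(u)}\Big\}^2. \tag{3}
$$
The gradients are those of $\hat\mu(\vartheta)$ at $\hat\vartheta$, and $u$ runs over the jumps of $N^\alpha$. If any of these quantities is undefined, or the recursion produces a negative probability, set $\hat\mu=0$ and $\hat\sigma=1$.

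## 3. Asymptotic properties

In the observed design, let $\bar x(t)$ be the mean of the $X_i(t)$ with weights $w_ip_{i1}$. Let $\bar z(t)$ be the mean of the $Z_{ik}(t)$ with weights $r_{ik}p_{ik}$. Put
$$
A^P=\int_0^\tau\frac1n\sum_i(X_i-\bar x)^{\otimes2}w_ip_{i1}\,d\Gamma,\qquad
A^R=\int_0^\tau\frac1n\sum_{i,k}(Z_{ik}-\bar z)^{\otimes2}r_{ik}p_{ik}\,d\Lambda^R.
$$
We impose the following conditions, for some constant $K$ that need not be known.

(a) In both designs the covariates are bounded by $K$ and $V(\tau)\le Kn$. Also $\tau\le K$ and $\sum_i\sup_t|a_i(t)|\le K$.

(b) $|\beta|,|\theta|\le K$. The functions $\Lambda^P,\Lambda^R$ are continuous, start at zero and are bounded by $K$.

(c) In both designs, (2) has a solution with $s_P\ge1/K$ throughout. In the observed design, $s_R\ge1/K$ throughout.

(d) The eigenvalues of $A^P$ and $A^R$ are at least $1/K$.

Condition (c) says that the risk sets are not exhausted. The designs and parameters may change with $n$ and need not converge.

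To define the variance, stack the $p_i$ and the $a_i$ into vectors $p$ and $a$. Write (2) for the fair design as
$$
dp=\sum_{\alpha=P,R,V}f^\alpha(t,p,\vartheta)\,d\Lambda^\alpha,\qquad \Lambda^V=\tilde v.
$$
With $f^\alpha$ and its Jacobian $D_pf^\alpha$ evaluated along $\tilde p$, let
$$
B(t)=\sum_{\alpha=P,R,V}\int_0^tD_pf^\alpha\,d\Lambda^\alpha,\qquad
\Pi(u,t)=I+\int_{(u,t]}dB(z)\,\Pi(u,z-),
$$
$$
g^\alpha(u)=\int_u^\tau a(t)'\Pi(u,t)f^\alpha(u)\,dt.
$$
Thus $g^\alpha(u)$ is the sensitivity of $\bar\mu$ to $d\Lambda^\alpha(u)$. Set
$$
d^P=\partial_\beta\bar\mu-\int_0^\tau g^P\bar x\,d\Lambda^P,\qquad
d^R=\partial_\theta\bar\mu-\int_0^\tau g^R\bar z\,d\Lambda^R,\qquad
c^\alpha=(A^\alpha)^{-1}d^\alpha,
$$
and
$$
\sigma^2=\sum_{\alpha=P,R}\Big\{(d^\alpha)'(A^\alpha)^{-1}d^\alpha+\int_0^\tau\frac{(g^\alpha)^2}{s_\alpha}\,d\Lambda^\alpha\Big\}. \tag{4}
$$
Here $s_\alpha$ belongs to the observed design.

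The results hold for $n\ge n_0$. The constants, including $n_0$, depend only on $K$, the covariate dimensions and any displayed exponent.

**Theorem 1.** *Under conditions (a)–(c), in either design,*
$$
\max_i\sup_t|EY_i(t)-p_i(t)|\le C/n.
$$
*In particular, $|\mu-\bar\mu|\le C/n$.*

An error of order $n^{-1/2}$, which is what concentration alone gives, would be as large as the standard error. Theorem 1 is what allows inference on the exact tenure.

**Theorem 2.** *Assume conditions (a)–(d).*

*(i) For every $q\ge2$, $E|\hat\mu-\mu|^q\le C_qn^{-q/2}$. Hence $\hat\mu-\mu\to0$ almost surely. Moreover, $nE(\hat\mu-\mu)^2=\sigma^2+O(n^{-1/2})$.*

*(ii) If also $\sigma\ge1/K$, then for every $\gamma<1/2$,*
$$
\sup_x\Big|\Pr\Big\{\frac{\sqrt n(\hat\mu-\mu)}{\hat\sigma}\le x\Big\}-\Phi(x)\Big|\le C_\gamma n^{-\gamma}.
$$

To state efficiency, consider the submodel with $\beta_h=\beta+hc^P$, $\theta_h=\theta+hc^R$ and
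$$
d\Lambda_h^P=e^{h(g^P/s_P-\bar x'c^P)}d\Lambda^P,\qquad
d\Lambda_h^R=e^{h(g^R/s_R-\bar z'c^R)}d\Lambda^R.
$$
Let $\mu_h$ be the corresponding value of (1).

**Theorem 3.** *Assume conditions (a)–(d) and $\sigma\ge1/K$. For every fixed $L>0$ and every sequence of estimators $\check\mu$,*
$$
\sup_{|h|\le L/\sqrt n}nE_h(\check\mu-\mu_h)^2\ge\frac{\sigma^4}{\sigma^2+\pi^2/L^2}-o(1).
$$
*For $\check\mu=\hat\mu$ the left side is $\sigma^2+o(1)$. Thus $\hat\mu$ is locally asymptotically minimax for squared error.*

The model of Pan and Gastwirth (2013a) is the case $V=0$, $I_i^V=0$ and $Z_{i1}=Z_{i2}$. Then $\Gamma=\Lambda^P$, the equations in (2) decouple, and (1) gives their restricted means. Our recursion yields their estimator with product-limit survival curves in place of exponentiated cumulative hazards. On the event $\Omega_n$ of the Appendix, there are $O(n)$ hazard jumps of size $O(1/n)$, so the two estimators differ by $O(1/n)$. Theorem 2(ii) therefore holds for their estimator as well.

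Conditions (a), (b) and (d) correspond to their boundedness and nonsingularity conditions. They do not list (c), although their variance formula divides by the limiting risk sets. We require external covariates and continuous cumulative baselines explicitly.

## 4. Application

A closed pool shows how much competition can matter. Suppose that nobody retires and that there are no open promotions. A fraction $m\in(0,1)$ of the lieutenants has weight $e^\beta<1$, and the rest have weight one. There are $nv$ vacancies on distinct dates, where $0<v<1$.

If the whole class is treated fairly, symmetry gives everyone a promotion probability of exactly $v$. Our recursion returns this value. Holding the fitted baseline fixed gives instead, in the limit, $1-e^{-\Gamma}$, where
$$
(1-m)(1-e^{-\Gamma})+m\{1-\exp(-e^\beta\Gamma)\}=v.
$$
This follows from (2), Lemma 1 and the consistency of $\hat\beta$, none of which uses the conditions on the retirement risk set. The limit exceeds $v$. Its ratio to $v$ tends to $1/(1-m+me^\beta)$ as $v\to0$, and this factor can be arbitrarily large.

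Pan and Gastwirth (2013a) report figures that correspond to $m=112/146$, $v=41/146$ and $e^\beta=0.12$. These give $\Gamma\approx1.30$ and a fixed-baseline chance of $0.73$, against a fair chance of $0.28$. Giving all 146 lieutenants the larger chance would require about 106 promotions. The calculation ignores seniority, entry and retirement, so it is not a reanalysis of the case.

The fixed baseline does answer a different question, namely what would have happened had one plaintiff alone been treated as a member of the favored group. If the two designs differ for only one employee, Gronwall's inequality gives $n^{-1}\sum_i|\tilde p_i-p_i|=O(1/n)$, so $\tilde\Gamma-\Gamma$ has total variation $O(1/n)$. Theorems 1–3 cover both questions.

## 5. Discussion

Under conditions (a)–(d), independence of employees is not needed for inference on restricted mean tenures. Competition affects both the target and the variance. When all promotions fill vacancies, the integral with respect to $\Lambda^P$ disappears from (4), because there is no promotion baseline to estimate.

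The method requires a statement of which posts would have been filled under fair treatment. When there are vacancies, it also requires the fair covariate paths and eligibility periods of all competitors. The theorems do not cover small or exhausted candidate pools, internal covariates other than rank, or unmeasured frailty. We have not evaluated the constants or studied small samples by simulation.

## Appendix: Proofs of the theorems

### A.1. Conventions

We may assume that each design's scheduled dates are distinct. Otherwise, open each tied date into a short interval on which $a=0$ and the baselines, covariates and indicators are constant. The added length can be kept below one.

Let $H=\Lambda^P+\Lambda^R+v+\tilde v$. Then $H(\tau)\le C$ and $\Delta H\le2/n$. A dot denotes a density with respect to $H$. By (c), $\dot\Gamma\le C$. For large $n$, therefore, each $p_i$ is the law of a Markov chain whose cumulative hazards are bounded and have jumps at most $1/2$.

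We write $\zeta=O_*(x)$ if $\|\zeta\|_q\le C_qx$ for every $q\ge2$, uniformly in any time or employee index. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. We set $1/0=0$.

Gronwall's inequality is used in the following form. If $\varepsilon$ is finite and nondecreasing, and $\varepsilon(t)\le x+C\int_0^t\varepsilon(u-)\,dH(u)$, then $\varepsilon(\tau)\le xe^{CH(\tau)}$.

For a martingale $M$ starting at zero and $q\ge2$, we use the Burkholder inequalities [Lenglart, Lépingle and Pratelli (1980)]
$$
\|\sup|M|\|_q\le C_q\|[M]_\tau\|_{q/2}^{1/2},\qquad
\|\sup|M|\|_q\le C_q\big\{\|\langle M\rangle_\tau\|_{q/2}^{1/2}+\|\sup|\Delta M|\|_q\big\}. \tag{A.1}
$$
Finally, if $|x|\le Cy$ and $y_0\ge1/K$, then
$$
|x/y-x_0/y_0|\le C(|x-x_0|+|y-y_0|). \tag{A.2}
$$

### A.2. Concentration of the risk sets

Fix either design and put $\xi=Y-p$. A *test vector* is a nonrandom array $\phi=(\phi_{ik})$ with entries bounded by a constant. Write $\langle\phi,y\rangle=n^{-1}\sum_{i,k}\phi_{ik}y_{ik}$, and let $|\phi|$ be the array of absolute values. Put
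$$
\omega(x)=(x/n)^{1/2}+1/n.
$$

**Lemma 1.** *For every test vector, $\langle\phi,\xi(t)\rangle=O_*\{\omega(\langle|\phi|,p(t)\rangle)\}$. The same holds at $t-$.*

*Proof.* Promotions of employee $i$, of all kinds, have compensator $\int w_iY_{i1}\,dG$, where
$$
dG=d\Lambda^P+(dv+S_V\,d\Lambda^R)/S_P.
$$
Define $(\mathcal P\phi)_{i1}=w_i(\phi_{i2}-\phi_{i1})$ and $(\mathcal R\phi)_{ik}=r_{ik}(\phi_{i3}-\phi_{ik})$ for $k=1,2$, with all other entries zero. Then
$$
d\langle\phi,\xi\rangle=\langle\mathcal P\phi,Y\rangle\,dG-\langle\mathcal P\phi,p\rangle\,d\Gamma+\langle\mathcal R\phi,\xi\rangle\,d\Lambda^R+dM_\phi, \tag{A.3}
$$
where $M_\phi$ is a martingale of finite variation.

*Step 1: a bound of order $n^{-1/2}$.* The martingale has at most $Cn$ jumps, each at most $C/n$. Hence $M_\phi=O_*(n^{-1/2})$ by (A.1).

Let $\varepsilon(t)$ be the supremum of $\|\langle\phi,\xi(u)\rangle\|_q$ over $u\le t$ and over $\phi$ with entries bounded by one. Since $|\langle\mathcal P\phi,Y\rangle|\le CS_P$, we may apply (A.2) to the drift in (A.3). This gives
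$$
\varepsilon(t)\le C_qn^{-1/2}+C\int_0^t\varepsilon(u-)\,dH(u).
$$
Therefore $\langle\phi,\xi(t)\rangle=O_*(n^{-1/2})$. The bound passes to $t-$ by bounded convergence.

For each $t$, the event $S_P(t)<1/(2K)$ is now negligible, and always $1/S_P\le Cn$. Taylor expansion of the reciprocal gives
$$
\dot G-\dot\Gamma=-\frac{\dot v+s_V\dot\Lambda^R}{s_P^2}(S_P-s_P)+\frac{\dot\Lambda^R}{s_P}(S_V-s_V)+O_*(1/n). \tag{A.4}
$$

*Step 2: the refined bound.* Fix $q$. Redefine $\varepsilon(t)$ as the least number, at least one, such that
$$
\|\langle\phi,\xi(u)\rangle\|_q\le\varepsilon(t)\,\omega(\langle|\phi|,p(u)\rangle)
$$
for all $u\le t$ and all $\phi$ with entries bounded by one. It is finite because $\omega\ge1/n$.

We have $\dot v+s_V\dot\Lambda^R\le C\dot\Gamma$, and $x\omega(y)\le C\omega(xy)$ for bounded $x\ge0$. Thus (A.4) gives $\|\dot G-\dot\Gamma\|_q\le C\varepsilon(t-)\omega(\dot\Gamma)$. For a test vector $\psi$, Step 1 gives
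$$
\langle\psi,Y\rangle\dot G-\langle\psi,p\rangle\dot\Gamma=\langle\psi,\xi\rangle\dot\Gamma+\langle\psi,p\rangle(\dot G-\dot\Gamma)+O_*(1/n).
$$
Consequently,
$$
\begin{aligned}
\|\langle\psi,Y\rangle\dot G-\langle\psi,p\rangle\dot\Gamma\|_q&\le C\varepsilon(t-)\,\omega(\langle|\psi|,p\rangle\dot\Gamma),\\
\|\langle\psi,\xi\rangle\dot\Lambda^\alpha\|_q&\le C\varepsilon(t-)\,\omega(\langle|\psi|,p\rangle\dot\Lambda^\alpha),\qquad\alpha=P,R.
\end{aligned} \tag{A.5}
$$

Next we claim that
$$
\int_0^t\langle|\mathcal P\phi|,p\rangle\,d\Gamma+\int_0^t\langle|\mathcal R\phi|,p\rangle\,d\Lambda^R\le C\langle|\phi|,p(t)\rangle. \tag{A.6}
$$
The chain with law $p_i$ enters and leaves each state at most once. The left side is therefore at most $2n^{-1}\sum_{i,k}|\phi_{ik}|\Pr(\text{chain }i\text{ visits }k\text{ by }t)$. Having reached a state, the chain stays there until $t$ with probability bounded away from zero. This proves (A.6).

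Put $\omega_\phi=\omega(\langle|\phi|,p(t)\rangle)$ and $J^2=1+\int_0^t\varepsilon(u-)^2\,dH(u)$. By (A.5), (A.6) and the Cauchy–Schwarz inequality, the integrated drift in (A.3) has $L^q$ norm at most $CJ\omega_\phi$.

Each event moves at most two employees, so
$$
\langle M_\phi\rangle_t\le\frac Cn\Big\{\int_0^t\langle|\mathcal P\phi|,Y\rangle\,dG+\int_0^t\langle|\mathcal R\phi|,Y\rangle\,d\Lambda^R\Big\}.
$$
By the same estimates, the right side has $L^q$ norm at most
$$
(C/n)\{\langle|\phi|,p(t)\rangle+J\omega_\phi\}\le CJ\omega_\phi^2.
$$
The second inequality in (A.1) now gives $\|M_\phi(t)\|_q\le CJ\omega_\phi$. Hence $\varepsilon(t)^2\le CJ^2$, and Gronwall's inequality bounds $\varepsilon(\tau)$. ∎

In particular, (A.5) holds with a constant in place of $\varepsilon(t-)$.

### A.3. Proof of Theorem 1

By (A.3) and (A.4), the drift of $\langle\phi,\xi\rangle$ is $\{\langle\psi_t,\xi\rangle+O_*(1/n)\}\,dH$ for a test vector $\psi_t$. Write (2) as $dp_j=Q_jp_j\,dH$, where $Q_j(t)$ is a bounded nonrandom matrix. The drift of $Y_j$ is
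$$
\{Q_jY_j+(-1,1,0)'w_jY_{j1}(\dot G-\dot\Gamma)\}\,dH. \tag{A.7}
$$

Let $\varepsilon(t)$ be the supremum of $|E\{Y_{jk}(u)\langle\phi,\xi(u)\rangle\}|$ over $j$, $k$, $u\le t$ and $\phi$ with entries bounded by one. Apply the product rule to $Y_{jk}\langle\phi,\xi\rangle$ and take expectations. There are three terms.

- The sum of products of jumps is $O(1/n)$. Indeed, $Y_{jk}$ jumps at most twice, and the jumps of $\langle\phi,\xi\rangle$ are $O(1/n)$.
- The term $Y_{jk}\,d\langle\phi,\xi\rangle$ contributes at most $C\{\varepsilon(u-)+1/n\}\,dH$.
- The term $\langle\phi,\xi\rangle\,dY_{jk}$ obeys the same bound, by (A.7) and $\langle\phi,\xi\rangle(\dot G-\dot\Gamma)=O_*(1/n)$.

Gronwall's inequality gives $\varepsilon(\tau)\le C/n$. By (A.4), it follows that $E\{Y_{j1}(\dot G-\dot\Gamma)\}=O(1/n)$. Taking expectations in (A.7),
$$
d(EY_j-p_j)=\{Q_j(EY_j-p_j)+O(1/n)\}\,dH.
$$
Another application of Gronwall's inequality completes the proof. ∎

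### A.4. A normal approximation for martingales

The next proof adapts the smoothing argument of Bolthausen (1982).

**Lemma 2.** *Let $M$ be a finite-variation martingale with $M_0=0$ and $|\Delta M|\le Cn^{-1/2}$. Suppose that $d\langle M\rangle=(\kappa+\rho)\,dH$, where $\kappa(t)\in[0,C]$ is nonrandom and $\rho(t)=O_*\{\omega(\kappa(t))\}$. Put $\sigma_t^2=\int_0^t\kappa\,dH$. For every $\eta\in(0,1/2)$,*
$$
D:=\sup_{t:\,\sigma_t>0}\ \sigma_t\sup_x|\Pr(M_t\le x)-\Phi(x/\sigma_t)|\le C_\eta n^{-1/2+\eta}.
$$

*Proof.* Fix $x$, and fix $t$ with $\sigma_t>0$. Set
$$
\lambda=n^{-1/2+\eta},\qquad b_u=\lambda^2+\sigma_t^2-\sigma_u^2,\qquad F(b,y)=\Phi\{(x-y)/\sqrt b\}.
$$
Then $F_b=F_{yy}/2$. For fixed $j+l\ge1$,
$$
|\partial_y^j\partial_b^lF|\le Cb^{-j/2-l}e^{-(x-y)^2/(4b)}.
$$

In integrands write $b=b_{u-}$ and $\Psi=\exp\{-(x-M_{u-})^2/(8b)\}$. For large $n$, $|\Delta M|\le\sqrt b$ and $|\Delta b|\le C/n\le b/2$. Taylor's formula therefore gives, at each jump,
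$$
\big|\Delta F-F_y\Delta M-F_b\Delta b-\tfrac12F_{yy}(\Delta M)^2\big|
\le C\Psi n^{-1/2}b^{-3/2}\{(\Delta M)^2+|\Delta b|\}.
$$
Apply the change-of-variables formula to $F(b_u,M_u)$ and take expectations. The terms $F_b\,db$ and $\frac12F_{yy}\kappa\,dH$ cancel. Since $nb\ge1$, we obtain
$$
|EF(b_t,M_t)-F(b_0,0)|\le C\int_0^tE\Big[\Psi\Big\{\frac{|\rho|}{b}+\frac{\kappa}{\sqrt n\,b^{3/2}}\Big\}\Big]\,dH. \tag{A.8}
$$

We claim that $E\Psi\le C(\sqrt b+D)/\sigma_t$. If $\sigma_{u-}^2\ge\sigma_t^2/2$, compare $M_{u-}$ with $N(0,\sigma_{u-}^2)$, using that $\Psi$ has total variation two as a function of $M_{u-}$. Otherwise $b\ge\sigma_t^2/2$, and the claim follows from $\Psi\le1$.

Truncating $\rho$ and using its high moments gives
$$
E(\Psi|\rho|)\le n^{\eta/2}\omega(\kappa)E\Psi+Cn^{-2}.
$$
Also $\int_0^t\kappa b^{-l}\,dH\le\int_{\lambda^2}^Cz^{-l}\,dz$ for $l>0$. With the Cauchy–Schwarz inequality, this yields
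$$
\int_0^t\Big(\frac{\sqrt\kappa}{\sqrt b}+\frac\kappa b\Big)dH\le C\log n,\qquad
\int_0^t\Big(\frac{\sqrt\kappa}{b}+\frac\kappa{b^{3/2}}\Big)dH\le\frac C\lambda.
$$
Hence $\sigma_t$ times the right side of (A.8) is at most
$$
Cn^{\eta/2}\Big\{\frac{\log n}{\sqrt n}+\frac1{n\lambda}+D\Big(\frac1{\sqrt n\,\lambda}+\frac1{n\lambda^2}\Big)\Big\}+\frac Cn
\le C\lambda+Cn^{-\eta/2}D.
$$

Now $EF(b_t,M_t)=\Pr(M_t+\lambda\mathcal N\le x)$, where $\mathcal N$ is an independent standard normal variable. Also $|F(b_0,0)-\Phi(x/\sigma_t)|\le C\lambda/\sigma_t$.

Let $\operatorname{dist}(W)$ be the Kolmogorov distance between the law of $W$ and $\Phi$. Lemma 1 of Bolthausen (1982) gives $\operatorname{dist}(W)\le2\operatorname{dist}(W+l\mathcal N)+Cl$ for $l>0$. Applying it to $W=M_t/\sigma_t$, we find $D\le C\lambda+Cn^{-\eta/2}D$. Since $D$ is finite, the lemma follows. ∎

### A.5. Proof of Theorem 2

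All random quantities now come from the observed workforce, and $\vartheta_0$ is the true parameter. Sums over $\alpha$ run over $P,R$ unless stated otherwise. Let $M^\alpha=N^\alpha-n\int S_\alpha\,d\Lambda^\alpha$. For predictable $\zeta$, (A.1) gives
$$
\Big\|\sup_t\Big|\frac1n\int_0^t\zeta\,dM^\alpha\Big|\Big\|_q\le C_qn^{-1/2}\sup_u\|\zeta(u)\|_q. \tag{A.9}
$$
Here the $q$th power of the largest jump is bounded by the sum of the $q$th powers of all jumps.

*Step 1: the regression coefficients.* Let $\bar X$ and $\bar Z$ be $\bar x$ and $\bar z$ with $Y$ in place of $p$. By Lemma 1 and (A.2), $\bar X-\bar x$ and $\bar Z-\bar z$ are $O_*(n^{-1/2})$.

The score $U^P(t)$ is the sum of $X_i-\bar X$ over promotions up to $t$. The score $U^R(t)$ is the sum of $Z_{ik}-\bar Z$ over retirements. Whatever the cause of a promotion, its recipient is chosen with probability $w_iY_{i1}/(nS_P)$. Hence $U^P$ is a martingale, as is $U^R$. Each has at most $n$ bounded jumps, so $U^\alpha/n=O_*(n^{-1/2})$.

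At $\vartheta_0$, the normalized observed information for $\beta$ has compensator
$$
\int n^{-1}\sum_i(X_i-\bar X)^{\otimes2}w_iY_{i1}\,dG.
$$
It differs from this by a martingale with quadratic variation at most $C/n$. By Lemma 1 and (A.4), it equals $A^P+O_*(n^{-1/2})$. The same argument applies to $\theta$.

The normalized log partial likelihoods are concave and have bounded third derivatives. By (d), outside a negligible event they have unique maximizers, within $C|U^\alpha(\tau)|/n$ of the true values. Taylor expansion gives, outside that event,
$$
\hat\beta-\beta=(A^P)^{-1}\frac{U^P(\tau)}n+O_*(1/n),\qquad
\hat\theta-\theta=(A^R)^{-1}\frac{U^R(\tau)}n+O_*(1/n). \tag{A.10}
$$

*Step 2: a regularized recursion.* Choose a smooth function $\chi\ge0$ that is bounded, has bounded derivatives, and equals $1/x$ for $x\ge1/(4K)$. In the Breslow estimators and in (2), replace each reciprocal of a risk-set average by $\chi$ of that average. We keep the same notation, and show in Step 3 that this changes the estimator only on a negligible event.

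The recursion has at most $Cn$ steps, each of the form $p\mapsto p+n^{-1}F(p,\vartheta)$. For large $n$ and $|\vartheta-\vartheta_0|\le1$, every step preserves the probability simplices. The derivatives of $F$ up to order two are bounded there in the maximum norm. By the chain rule, the first two $\vartheta$-derivatives of $\hat p_i$ and of $\hat\mu(\vartheta)$ are bounded by a nonrandom constant.

The block $f_i^\alpha$ depends on $p$ only through $p_i$ and two averages. For an increment $\delta$, put $|\delta|_{(i)}=|\delta_i|+n^{-1}\sum_j|\delta_j|$. Then:

- the change in $f_i^\alpha$ is at most $C|\delta|_{(i)}$;
- its first-order Taylor remainder is at most $C|\delta|_{(i)}^2$;
- block $(i,j)$ of $D_pf^\alpha$ is at most $C(1_{\{i=j\}}+1/n)$, and changes by at most $C(1_{\{i=j\}}+1/n)|\delta|_{(i)}$.

In particular, $\dot B$ has bounded absolute row sums. Therefore $\Pi$ is bounded in the corresponding operator norm, and $g^\alpha$, $d^\alpha$ and $c^\alpha$ are bounded. Gronwall's inequality also shows that if $e(t)=R(t)+\int_0^tdB(u)\,e(u-)$, then
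$$
\max_i\sup_t\|e_i(t)\|_q\le C\max_i\sup_t\|R_i(t)\|_q. \tag{A.11}
$$

*Step 3: expansion at $\vartheta_0$.* Let $\delta=\hat p(\cdot\,;\vartheta_0)-\tilde p$. Then
$$
\begin{aligned}
d\delta={}&\sum_\alpha f^\alpha(\hat p)\chi(S_\alpha)\frac{dM^\alpha}n
+\sum_\alpha f^\alpha(\hat p)\{S_\alpha\chi(S_\alpha)-1\}\,d\Lambda^\alpha\\
&+\sum_{\alpha=P,R,V}\{f^\alpha(\hat p)-f^\alpha(\tilde p)\}\,d\Lambda^\alpha.
\end{aligned}
$$
The integrands are predictable because $\vartheta_0$ is nonrandom. By Lemma 1, $S_\alpha\chi(S_\alpha)-1=O_*(1/n)$. Hence (A.9) and Gronwall's inequality give $\sup_t|\delta_i(t)|=O_*(n^{-1/2})$.

Let $\Omega_n$ be the event on which:

- the conclusions of Step 1 hold;
- $|\hat\vartheta-\vartheta_0|$ and $\max_i\sup_t|\delta_i(t)|$ are below a sufficiently small constant;
- $N^\alpha$ never jumps while $S_\alpha<1/(2K)$.

The expected number of such jumps is at most $Cn\int\Pr\{S_\alpha<1/(2K)\}\,d\Lambda^\alpha$. Together with the moment bounds above, this shows that $\Omega_n^c$ is negligible. On $\Omega_n$, all arguments of $\chi$ used at $\hat\vartheta$ exceed $1/(4K)$. The regularized and original versions of $\hat\mu$ and $\hat\sigma$ therefore agree there.

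Now replace $f^\alpha(\hat p)\chi(S_\alpha)$ by $f^\alpha(\tilde p)/s_\alpha$ in the martingale term, and linearize the last sum. By (A.9) and Step 2, each change costs $O_*(1/n)$ in every coordinate. Variation of constants and (A.11) give
$$
\delta(t)=\sum_\alpha\int_0^t\Pi(u,t)f^\alpha(u)\frac{dM^\alpha(u)}{ns_\alpha(u)}+O_*(1/n)
$$
coordinatewise. Integrating against $a$,
$$
\hat\mu(\vartheta_0)-\bar\mu=\frac1n\sum_\alpha\int_0^\tau\frac{g^\alpha}{s_\alpha}\,dM^\alpha+O_*(1/n). \tag{A.12}
$$

*Step 4: the gradient.* Let $\hat B=\sum_{\alpha=P,R,V}\int D_pf^\alpha(\hat p)\,d\hat\Lambda^\alpha$ at $\vartheta_0$, where $\hat\Lambda^V=\tilde v$. The bounded adapted process $\hat p_\vartheta=\partial\hat p/\partial\vartheta$ satisfies
$$
d\hat p_\vartheta=d\hat B\,\hat p_\vartheta+\sum_{\alpha=P,R,V}\partial_\vartheta f^\alpha(\hat p)\,d\hat\Lambda^\alpha+\sum_\alpha f^\alpha(\hat p)\,\partial_\vartheta\chi(S_\alpha)\frac{dN^\alpha}n.
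$$
Replace $dN^\alpha/n$ by $S_\alpha\,d\Lambda^\alpha$ throughout. By (A.9), the cost is $O_*(n^{-1/2})$ in each coordinate. Replacing the coefficients by their nonrandom counterparts has the same cost, since
$$
S_P\,\partial_\beta\chi(S_P)=-\bar x+O_*(n^{-1/2}),\qquad
S_R\,\partial_\theta\chi(S_R)=-\bar z+O_*(n^{-1/2}).
$$
By (A.11) and variation of constants, $\nabla\hat\mu(\vartheta_0)=(d^P,d^R)+O_*(n^{-1/2})$.

Expand $\hat\mu(\hat\vartheta)$ about $\vartheta_0$, and use (A.10), (A.12) and Theorem 1. The result is
$$
\sqrt n(\hat\mu-\mu)=M_\tau+O_*(n^{-1/2}),\qquad
M_t=\frac1{\sqrt n}\sum_\alpha\Big\{(c^\alpha)'U^\alpha(t)+\int_0^t\frac{g^\alpha}{s_\alpha}\,dM^\alpha\Big\}. \tag{A.13}
$$
The event $\Omega_n^c$ does not affect the remainder bound, because $\hat\mu$ is bounded and $M_\tau=O_*(1)$.

*Step 5: the predictable variation.* The four martingales in (A.13) are orthogonal. A jump of $U^P$ has mean zero given the past and the cause of the promotion, including the identity of any retiring captain. A jump of $U^R$ has mean zero given the past and the occurrence of a retirement. Open promotions never coincide with retirements. Therefore
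$$
\begin{aligned}
\frac{d\langle M\rangle}{dH}={}&\frac1n\sum_i\{(X_i-\bar X)'c^P\}^2w_iY_{i1}\,\dot G
+\frac1n\sum_{i,k}\{(Z_{ik}-\bar Z)'c^R\}^2r_{ik}Y_{ik}\,\dot\Lambda^R\\
&+\sum_\alpha(g^\alpha/s_\alpha)^2S_\alpha\,\dot\Lambda^\alpha.
\end{aligned}
$$
This also holds at scheduled dates, where the first term gives the variance of the single selection.

Replacing $\bar X$ by $\bar x$ changes the first term by $S_P\dot G\{(\bar X-\bar x)'c^P\}^2=O_*(1/n)$. The same holds for $\bar Z$. After these replacements, every term is $\langle\psi,Y\rangle$ times $\dot G$ or $\dot\Lambda^\alpha$, with a *nonnegative* test vector $\psi$.

Let $\kappa$ be the resulting expression with $p$ and $\Gamma$ in place of $Y$ and $G$. Then $\int_0^\tau\kappa\,dH=\sigma^2$, and (A.5) gives
$$
d\langle M\rangle/dH=\kappa+O_*\{\omega(\kappa)\}. \tag{A.14}
$$
Part (i) follows from (A.13) and (A.14), using the Borel–Cantelli lemma with $q=4$ for almost sure convergence. Moreover, Lemma 2 applies to $M$.

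*Step 6: studentization.* Fix a small $\eta>0$. The maximum of $Cn$ variables that are uniformly $O_*(x)$ is $O_*(n^\eta x)$, by taking a high moment.

By (A.9) and Step 2, the supremum over $t$ of block $(i,j)$ of $\hat B-B$ is $O_*\{n^{-1/2}(1_{\{i=j\}}+1/n)\}$. Hence, in the maximum row-sum norm,
$$
\sup_t\|\hat B(t)-B(t)\|=O_*(n^{-1/2+\eta}).
$$
Define $\hat\Pi$ and $\hat g^\alpha$ from $\hat B$ and $\hat p$ as in Section 3. Duhamel's formula [Gill and Johansen (1990)] reads
$$
\hat\Pi(u,t)-\Pi(u,t)=\int_{(u,t]}\hat\Pi(z,t)\,d(\hat B-B)(z)\,\Pi(u,z-).
$$
Both outer factors have bounded norm and bounded variation in $z$. Integration by parts bounds the right side by $C\sup_t\|\hat B(t)-B(t)\|$. It follows that $\sup_u|\hat g^\alpha(u)-g^\alpha(u)|=O_*(n^{-1/2+\eta})$.

The last term of (3), evaluated at $\vartheta_0$, is
$$
\sum_\alpha\int_0^\tau(\hat g^\alpha)^2\chi(S_\alpha)^2\frac{dN^\alpha}n
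=\sum_\alpha\int_0^\tau\frac{(g^\alpha)^2}{s_\alpha}\,d\Lambda^\alpha+O_*(n^{-1/2+\eta}).
$$
Here we first replaced $\hat g^\alpha$ by $g^\alpha$ and then used (A.9) and Lemma 1. Steps 1 and 4 handle the other terms of (3). By the derivative bounds in Steps 1 and 2, moving from $\vartheta_0$ to $\hat\vartheta$ costs at most $C|\hat\vartheta-\vartheta_0|$. Thus $\hat\sigma^2-\sigma^2=O_*(n^{-1/2+\eta})$ on $\Omega_n$.

Suppose $\sigma\ge1/K$, and put $\epsilon_n=n^{-1/2+2\eta}$. Outside a negligible event, $|\hat\sigma/\sigma-1|\le\epsilon_n$ and the remainder in (A.13) is at most $\sigma\epsilon_n$. Up to a negligible error, the probability in part (ii) therefore lies between the two values
$$
\Pr\{M_\tau/\sigma\le x\pm\epsilon_n(1+|x|)\}.
$$
By Lemma 2, both equal $\Phi(x)+O(\epsilon_n)$ uniformly in $x$. Taking $2\eta\le1/2-\gamma$ proves part (ii). ∎

### A.6. Proof of Theorem 3

The directions defining the submodel are bounded. By Gronwall's inequality, the solutions of (2) and their linearizations change by $O(|h|)$ along it. For small $h$, conditions (a)–(d) therefore hold with $2K$ in place of $K$, and the variance (4) is $\sigma^2+O(|h|)$. Theorem 2(i) gives the assertion about $\hat\mu$.

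Differentiating (2) and using the definitions of $g^\alpha$ and $d^\alpha$,
$$
\frac{d\bar\mu_h}{dh}=\sum_\alpha\Big\{(d^\alpha)'c^\alpha+\int_0^\tau\frac{(g^\alpha)^2}{s_\alpha}\,d\Lambda^\alpha\Big\}+O(|h|)=\sigma^2+O(|h|).
$$

The likelihood is
$$
\prod_{\text{open}}w_i\,d\Lambda^P\prod_{\text{retirements}}r_{ik}\,d\Lambda^R\prod_{\text{filled vacancies}}\frac{w_i}{nS_P}\times\exp\Big(-n\sum_\alpha\int_0^\tau S_\alpha\,d\Lambda^\alpha\Big).
$$
For each $n$, its ratio to the value at $h=0$ is positive and smooth in $h$, with locally bounded derivatives. The score is a sum of three orthogonal martingales, whose jumps are:

- $(X_i-\bar x)'c^P+g^P/s_P$ at open promotions;
- $(Z_{ik}-\bar z)'c^R+g^R/s_R$ at retirements;
- $\{X_i-\bar X(\beta_h)\}'c^P$ at filled vacancies.

Take expectations of their predictable variations and apply Lemma 1 at the parameter $h$. At $h=0$ the cross terms in the nonrandom counterparts vanish, because $\bar x$ and $\bar z$ are weighted means. The Fisher information is therefore
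$$
\mathcal I(h)=n\{\sigma^2+O(|h|+n^{-1/2})\}.
$$

Let $\varpi$ be the prior density proportional to $\cos^2\{\pi\sqrt n\,h/(2L)\}$ on $|h|\le L/\sqrt n$. It vanishes at the endpoints and has Fisher information $n\pi^2/L^2$. The van Trees inequality [Gill and Levit (1995)] states that
$$
\int E_h(\check\mu-\bar\mu_h)^2\,\varpi\,dh\ge\frac{\{\int(d\bar\mu_h/dh)\,\varpi\,dh\}^2}{\int\mathcal I(h)\,\varpi\,dh+n\pi^2/L^2}.
$$
The right side is $n^{-1}\{\sigma^4/(\sigma^2+\pi^2/L^2)+o(1)\}$. By Theorem 1, replacing $\bar\mu_h$ by $\mu_h$ changes the root mean squared error by $O(1/n)$. This proves the lower bound. ∎
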